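# On the Power of Regret Minimization Dynamics in Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study what a mechanism designer can guarantee when players with independent private values are known only to have no external regret. We show that an allocation rule can be made the limit of all such dynamics, to any accuracy, if and only if no coalition can benefit each of its members by synchronized lies that leave the distribution of the reports unchanged. The condition is necessary even when the designer uses arbitrary finite message sets and changes the mechanism in every round. When it holds, a fixed, direct, budget-balanced mechanism suffices, and this mechanism satisfies the inequality behind convergence in socially concave games.

We then give an exact formula for the optimal revenue against no-external regret bidders with multi-dimensional types. This revenue can be an arbitrarily small fraction of the Bayesian optimum, and it can be an arbitrarily large multiple of the dominant-strategy optimum. In contrast, under no-internal regret every Bayesian incentive compatible mechanism can be approached by adding simple side bets.

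## 1 Introduction

Mechanism design predicts the behavior of players through an equilibrium, and it offers two standard choices. A dominant strategy incentive compatible (DSIC) mechanism asks very little of the players, but it restricts the designer. A Bayesian incentive compatible (BIC) mechanism can achieve more [22], and the theory of optimal multi-dimensional auctions rests on it [7]. However, it assumes that the players somehow reach the intended equilibrium.

When a mechanism is run many times, a natural substitute for this assumption is regret minimization. A player has *no external regret* if no fixed strategy would have done significantly better in hindsight. She has *no internal regret* if the same is true of every rule that replaces her messages by other messages. Neither condition prescribes an algorithm, so a guarantee that uses only these conditions covers any mixture of such learners.

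Even-Dar, Mansour and Nadav [10] identified a class of games, the *socially concave* games, in which every no-external regret dynamics converges on average to Nash equilibrium. Hart and Mas-Colell [12] related this to uniqueness of coarse correlated equilibrium. Sandomirskiy and Wincelberg [20] recently characterized the finite games in which that equilibrium is unique. These results analyze a given game. A designer chooses the game, and needs to know which outcomes *some* game can guarantee.

Several neighboring questions have been answered. Abreu and Matsushima [1] approximately implement BIC rules by iterated dominance. Whitmeyer [21] adjusts the payments of strictly BIC mechanisms so that truth-telling is the only equilibrium. Banerjee, Chen and Sun [2] characterize implementation in correlated equilibrium under complete information. None of these solution concepts covers all no-external regret dynamics. Design for a single learner is studied in [5, 8]. Zhang et al. [23] steer many learners to an equilibrium, using a mediator who observes their strategies or the full path of play. Our designer observes only messages.

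In this work we answer the question for independent private values. Call a joint lie *undetectable* if the reports have exactly the distribution of the true types. The liars may follow a common schedule, but they do not exchange information or money. Our main theorem states that a rule can be guaranteed under no-external regret exactly when no coalition has an undetectable lie that raises the value of each of its members. For coalitions of size one, this is Rochet's characterization of BIC rules [19], in the form given by Rahman [18] (see also [14]). Thus passing from equilibrium to regret minimization amounts to passing from individuals to coalitions. The theorem also shows that the method of [10] is complete for design: every attainable rule is attained by a game that is socially concave at truth-telling.

We next determine the optimal revenue against no-external regret bidders. It lies between the DSIC and the BIC optima, and we show that both gaps are unbounded. In particular, no seller, however adaptive, can in general secure a constant fraction of the Bayesian optimal revenue. Finally, we show that the loss disappears under no-internal regret.

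The main theorem is proved in Section 3. The remaining proofs, apart from a short one in Section 4, appear in the appendix.

## 2 Model

There is a set $N=\{1,\dots,n\}$ of $n\ge2$ players and a finite set $A$ of outcomes. Player $i$ has a type $\theta_i$ in a finite set $\Theta_i$, drawn from a distribution $\pi_i$ with full support. Types are independent, with joint distribution $\pi$ on $\Theta=\prod_i\Theta_i$. The value of player $i$ is $v_i(\theta_i,a)$, extended linearly to lotteries, and her utility is her value minus her payment. Different types have different preferences, *i.e.*, $v_i(\theta_i,\cdot)-v_i(\theta_i',\cdot)$ is not constant when $\theta_i\neq\theta_i'$. A *rule* is a map $f:\Theta\to\Delta(A)$, and $\|f-f'\|=\mathbb E\|f(\theta)-f'(\theta)\|_1$.

A *mechanism* consists of finite message sets $M_i$, an allocation $x:M\to\Delta(A)$ and payments $p:M\to\mathbb R^n$. Finite multi-stage protocols are included through their normal form. A strategy is a map $s_i:\Theta_i\to\Delta(M_i)$, and $U_i(s)$ is the expected utility of player $i$. A mechanism is *direct* if $M_i=\Theta_i$. An *auction* is a mechanism in which every player has a message $\bot$ (abstain) that makes her payment zero. In a *direct auction*, $M_i=\Theta_i\cup\{\bot\}$.

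In a direct mechanism or auction we write $\sigma$ for a strategy profile, $r=\sigma(\theta)$ for the reports, $P_\sigma$ for their distribution, and $\mathrm{id}$ for truth-telling. The gain from switching to the truth, and the part of this gain that is due to values, are

$$D_i(\sigma)=U_i(\mathrm{id},\sigma_{-i})-U_i(\sigma),\qquad d_i^x(\sigma)=\mathbb E\big[v_i(\theta_i,x(\theta_i,r_{-i}))-v_i(\theta_i,x(r))\big].$$

Let $E_i$ be the operator that averages the $i$-th argument of a function over $\pi_i$. By independence,

$$D_i(\sigma)=d_i^x(\sigma)+\mathbb E_{P_\sigma}[p_i-E_ip_i]. \tag{2.1}$$

The mechanism is *BIC* if $D_i(\sigma)\ge0$ whenever $\sigma_{-i}=\mathrm{id}$. It is *DSIC* if $D_i(\sigma)\ge0$ for all $\sigma$. In an auction these conditions include the deviation to $\bot$.

Recall from [10] that a game with convex strategy sets and differentiable utilities is socially concave if $\sum_i\lambda_iU_i$ is concave for some weights $\lambda_i>0$, and each $U_i$ is convex in $s_{-i}$. We use a pointwise version.

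**Definition 2.1.** *A game is* socially concave at $y$ *if there are weights $\lambda_i>0$ such that $\sum_i\lambda_i[U_i(y_i,s_{-i})-U_i(s)]\ge0$ for every $s$.*

**Lemma 2.2.** *A socially concave game is socially concave at each of its Nash equilibria.*

We also use the following standard device for breaking ties (cf. [1]).

**Lemma 2.3.** *There is a direct auction $(x^0,p^0)$ in which truth-telling is strictly better than every other report, for every type and all reports of the others.*

**Regret Minimization Dynamics**

**Definition 2.4.** *An* adaptive mechanism *has fixed message sets and a fixed bound on the absolute value of payments. In round $t$ the designer announces a mechanism $(x^t,p^t)$, which may depend on past messages, past outcomes and her own coins. The players choose strategies $s^t$. Then fresh types are drawn and the messages are sent.*

The external and internal regrets of player $i$ are

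$$\mathcal R_i(T)=\max_{y_i}\sum_{t\le T}\big[U_i^t(y_i,s^t_{-i})-U_i^t(s^t)\big],\qquad \mathcal R^{\rm int}_i(T)=\max_{\phi}\sum_{t\le T}\big[U_i^t(\phi\circ s^t_i,s^t_{-i})-U_i^t(s^t)\big].$$

Here $y_i$ is a strategy, and $\phi:\Theta_i\times M_i\to M_i$ replaces the message of each type by another message. The first quantity is the regret of [10], applied to the Bayesian game (see [11, 13] for this notion and its variants). Using realized utilities instead changes both quantities by $o(T)$ almost surely.

A *no-external regret dynamics* is any process of play with $\limsup_T\mathcal R_i(T)/T\le0$ almost surely, for every $i$. No-internal regret dynamics are defined in the same way. The *average rule* at time $T$ is $\hat x^T(\theta)=\frac1T\sum_{t\le T}x^t(s^t(\theta))$.

**Definition 2.5.** *A rule $f$ is* learnable *if for every $\epsilon>0$ there is an adaptive mechanism in which every no-external regret dynamics satisfies $\limsup_T\|\hat x^T-f\|\le\epsilon$ almost surely.*

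## 3 Main Result

A *deception* of a nonempty coalition $C\subseteq N$ is a distribution $\mu$ over profiles of maps $\sigma_i:\Theta_i\to\Theta_i$, with $\sigma_i=\mathrm{id}$ for $i\notin C$. The profile $\sigma\sim\mu$ is drawn independently of the types. The deception is *undetectable* if $\sigma(\theta)$ has distribution $\pi$. Its gain to player $i$ under a rule $f$ is

$$G_i^f(\mu)=\mathbb E\big[v_i(\theta_i,f(\sigma(\theta)))-v_i(\theta_i,f(\theta))\big].$$

It is *profitable* if $G_i^f(\mu)>0$ for every $i\in C$.

Suppose that $\mu$ is undetectable. Then both $r$ and $(\theta_i,r_{-i})$ have distribution $\pi$. Hence, for every direct mechanism $(x,p)$,

$$\mathbb E_\mu D_i(\sigma)=\mathbb E_\mu d_i^x(\sigma)=-G_i^x(\mu),\qquad\text{and}\qquad G_i^x(\mu)=0\ \text{ for } i\notin C. \tag{3.1}$$

**Theorem 3.1 (Main Theorem).** *For every rule $f$ the following are equivalent.*

*(i) The rule $f$ is learnable.*

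*(ii) No coalition has an undetectable deception that is profitable under $f$.*

*(iii) For every $\epsilon>0$ there are a direct mechanism $(x,p)$, with $\|x-f\|\le\epsilon$ and $\sum_ip_i\equiv0$, and weights $\lambda_i>0$, such that for every $\sigma$,*

$$\sum_{i\in N}\lambda_iD_i(\sigma)\ \ge\ \Pr[\sigma(\theta)\ne\theta]. \tag{3.2}$$

*Proof.* Step I shows that (iii) implies (i). Steps II and III show that (i) implies (ii). Steps IV to VI show that (ii) implies (iii).

**Step I:** Run the mechanism of (iii) in every round. Summing (3.2) over time gives

$$\frac1T\sum_{t\le T}\Pr[s^t(\theta)\ne\theta]\ \le\ \sum_{i\in N}\frac{\lambda_i\mathcal R_i(T)}{T}. \tag{3.3}$$

Thus $\hat x^T\to x$ under every no-external regret dynamics, and (i) holds.

**Step II:** Assume (i), and suppose that $C$ has an undetectable deception $\mu$ with $G_i^f(\mu)\ge\gamma>0$ for all $i\in C$. Let $\bar v$ be the largest absolute value of any $v_i$. Take an adaptive mechanism from Definition 2.5 with $\epsilon=\gamma/(5\bar v)$.

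Consider first the *equilibrium dynamics*. In round $t$ the players use the lexicographically first Bayes–Nash equilibrium $y^t$ of the announced mechanism. Let $z^t(\theta)=x^t(y^t(\theta))$, and let $\hat z^T$ be the average of $z^1,\dots,z^T$. No player has positive regret, so almost surely

$$\limsup_T\|\hat z^T-f\|\le\epsilon. \tag{3.4}$$

**Step III:** Now draw $\sigma^1,\sigma^2,\dots$ independently from $\mu$, unseen by the designer, and let player $i$ use $s_i^t=y_i^t\circ\sigma_i^t$. The pretended types $\sigma^t(\theta^t)$ are independent across rounds and have distribution $\pi$. The sequence of announced mechanisms therefore has the same distribution as in Step II, and (3.4) still holds.

Condition on everything up to the announcement in round $t$. The pretended types of the opponents of $i$ have distribution $\pi_{-i}$ and are independent of $\theta_i$. Expected payments are as under $y^t$. So, for every fixed strategy $y_i$,

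$$\mathbb E\,U_i^t(y_i,s^t_{-i})=U_i^t(y_i,y^t_{-i})\le U_i^t(y^t),\qquad \mathbb E\,U_i^t(s^t)=U_i^t(y^t)+G_i^{z^t}(\mu).$$

There are finitely many pure strategies, and $G_i^z$ is linear in $z$. The strong law for bounded martingale differences gives

$$\mathcal R_i(T)/T\le-G_i^{\hat z^T}(\mu)+o(1).$$

For $i\notin C$ the gain is zero by (3.1). For $i\in C$ we have $|G_i^z(\mu)-G_i^f(\mu)|\le2\bar v\|z-f\|$, so by (3.4) the gain is at least $\gamma-2\bar v\epsilon-o(1)$. Hence this is a no-external regret dynamics.

Write $V_i(z)=\mathbb E\,v_i(\theta_i,z(\theta))$. By the same strong law, for $i\in C$,

$$V_i(\hat x^T)=V_i(\hat z^T)+G_i^{\hat z^T}(\mu)+o(1)\ \ge\ V_i(f)+\gamma-3\bar v\epsilon-o(1).$$

Since $\gamma=5\bar v\epsilon$, this forces $\liminf_T\|\hat x^T-f\|\ge2\epsilon$, a contradiction.

**Step IV:** Assume (ii). Let $x=(1-\delta)f+\delta x^0$, where $x^0$ is from Lemma 2.3 and $0<\delta\le\min\{1,\epsilon/2\}$. Let $\mu$ be an undetectable deception that is not concentrated on $\mathrm{id}$. Let $C$ be the set of players who lie with positive probability. By (ii), some $i\in C$ has $G_i^f(\mu)\le0$. By Lemma 2.3 and (3.1), this player has $G_i^{x^0}(\mu)<0$. Therefore

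$$\mathbb E_\mu d_i^x(\sigma)>0\quad\text{for some } i. \tag{3.5}$$

**Step V:** Consider the convex hull of the points $\big(P_\sigma-\pi,\ (d_i^x(\sigma))_{i\in N}\big)$, over the pure profiles $\sigma\ne\mathrm{id}$. By (3.5), this polytope does not meet the closed cone $\{0\}\times\mathbb R^n_{\le0}$. Strict separation gives a function $\psi:\Theta\to\mathbb R$ and weights $\lambda_i\ge0$ with

$$\mathbb E_{P_\sigma}\psi-\mathbb E_\pi\psi+\sum_i\lambda_id_i^x(\sigma)\ >\ 1\qquad\text{for every pure }\sigma\ne\mathrm{id}. \tag{3.6}$$

These are finitely many strict inequalities, so we may perturb the weights to be positive and distinct. Subtracting a constant, we may assume that $\mathbb E_\pi\psi=0$.

**Step VI:** It remains to turn $\psi$ into balanced payments. For nonempty $S\subseteq N$ let

$$\psi_S=\prod_{i\in S}(I-E_i)\prod_{i\notin S}E_i\,\psi.$$

The operators $E_i$ are commuting projections. Hence $\psi=\sum_S\psi_S$, and $(I-E_i)\psi_S$ equals $\psi_S$ if $i\in S$ and zero otherwise.

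The vector $(\lambda_i\mathbf 1[i\in S])_{i\in N}$ is not constant. We can therefore choose $c^S\in\mathbb R^n$ with $\sum_{i\in N}c_i^S=0$ and $\sum_{i\in S}\lambda_ic_i^S=1$. Set $p_i=\sum_Sc_i^S\psi_S$. Then

$$\sum_ip_i=0,\qquad\sum_i\lambda_i(p_i-E_ip_i)=\psi.$$

By (2.1) and (3.6), inequality (3.2) holds for every pure $\sigma\ne\mathrm{id}$. Both sides vanish at $\mathrm{id}$. Averaging extends the inequality to mixed profiles. $\square$

The theorem has three immediate consequences. First, memory and indirect messages do not enlarge the set of learnable rules, and exact budget balance does not shrink it. Second, every learnable rule is approached by games that are socially concave at truth-telling. Third, by (3.3), play in these games is truthful in all but a vanishing fraction of the rounds.

**Remark:** The players in Step III need no communication during play. By Fubini's theorem, almost every schedule $(\sigma^t)$ can be fixed in advance. The separation in Step V is in the spirit of [17, 18, 20]. It gives no polynomial bound on the weights or the payments.

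## 4 Efficient and Sequentially Truthful Rules

Condition (ii) does not mention payments or dynamics, and it is often easy to check.

**Definition 4.1.** *A direct mechanism or auction is* sequentially truthful *if the players can be ordered so that $D_i(\sigma)\ge0$ whenever all players before $i$ are truthful.*

Every DSIC mechanism is sequentially truthful.

**Theorem 4.2.** *The rule of a sequentially truthful mechanism is learnable. So is any rule that maximizes expected welfare among the rules with the same distribution of outcomes.*

*Proof.* Let $\mu$ be an undetectable deception of $C$. In the first case, (3.1) shows that the earliest member of $C$ has $G_i^f(\mu)\le0$. In the second case, the deception preserves the distribution of outcomes, so $\sum_iG_i^f(\mu)\le0$. Players outside $C$ have zero gain, so some member of $C$ does not profit. $\square$

For the efficient rule, explicit balanced payments with strong guarantees were given in [9].

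### 4.1 Divergence in a strictly BIC mechanism

Let there be two players with uniform types in $\mathbb Z_3$, and let $A=\mathbb Z_3^2$. Put $\chi(0)=0$, $\chi(1)=1$, $\chi(2)=-1$ and $\eta=1/100$. With $j$ denoting the other player, let

$$v_i(\theta_i,a)=\eta\,\mathbf 1[a_i=\theta_i]+\chi(\theta_i-a_i)\chi(a_j),\qquad f(\theta)=\theta.$$

Against a truthful opponent the second term has mean zero. Thus $f$ is strictly BIC without payments.

Now draw a uniform $c\in\mathbb Z_3$ and a uniform player $j$. Let $j$ report $c$, and let $i$ report $\theta_i-c$. The reports are uniform on $\mathbb Z_3^2$, and each player gains $(1-2\eta)/3$. By Theorem 3.1, $f$ is not learnable. The failure persists if each type is required to have no regret separately, as in [13].

**Theorem 4.3.** *In this example there is a constant $c_0>0$ with the following property. Every adaptive mechanism admits a dynamics in which every type of every player has external regret $O(\sqrt T)$, while the average probability of the outcome $f(\theta)$ is at most $1-c_0+o(1)$.*

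## 5 Optimal Auctions

Let $W(s)$ denote the expected sum of payments. Let $\mathrm{Rev}_{\rm ext}$ be the supremum of the numbers $V$ for which some adaptive auction has $\liminf_T\frac1T\sum_{t\le T}W^t(s^t)\ge V$ almost surely, under every no-external regret dynamics. Define $\mathrm{Rev}_{\rm int}$ in the same way. Let $\mathrm{Rev}_{\rm BIC}$ and $\mathrm{Rev}_{\rm DSIC}$ be the optimal truthful revenues of BIC and DSIC direct auctions.

For $q\in(0,1)^n$, let $\pi^q$ be the product distribution whose $i$-th coordinate is drawn from $\pi_i$ with probability $q_i$ and is $\bot$ otherwise. Let $\mathcal D(q)$ be the set of distributions over profiles of maps $\sigma_i:\Theta_i\to\Theta_i\cup\{\bot\}$ for which $\sigma(\theta)\sim\pi^q$. With $x$ ranging over the allocations of direct auctions, define

$$\Phi(q)=\max_x\ \min_{\mu\in\mathcal D(q)}\ \sum_{i\in N}\frac{q_i}{1-q_i}\,\mathbb E_\mu\,d_i^x(\sigma).$$

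**Theorem 5.1.** *We have $\mathrm{Rev}_{\rm ext}=\sup_q\Phi(q)$. For every $q$ there is a fixed direct auction whose average revenue at every time $T$ is at least*

$$\Phi(q)-\sum_{i\in N}\frac{q_i}{1-q_i}\cdot\frac{\mathcal R_i(T)}T.$$

**Lemma 5.2.** *The truthful revenue of a sequentially truthful auction is at most $\mathrm{Rev}_{\rm ext}$. Moreover, $\mathrm{Rev}_{\rm DSIC}\le\mathrm{Rev}_{\rm ext}\le\mathrm{Rev}_{\rm int}\le\mathrm{Rev}_{\rm BIC}$.*

### 5.1 Separation from the classical benchmarks

For a single item the optimal auction is DSIC [15], so the four quantities coincide. For multi-dimensional types they can be far apart.

**Theorem 5.3.** *For every $\epsilon>0$ there is an instance with $0<\mathrm{Rev}_{\rm ext}\le\epsilon\,\mathrm{Rev}_{\rm BIC}$, and an instance with $0<\mathrm{Rev}_{\rm DSIC}\le\epsilon\,\mathrm{Rev}_{\rm ext}$. In both, values are nonnegative, each bidder cares only about her own item, and feasibility is given by pairwise conflicts between items.*

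The idea is as follows. A bidder has a modest value for an item labeled with her type. She has a much larger value for certain mislabeled items, but an equal-revenue distribution prevents the seller from extracting it. Which lie produces such an item depends on the reports of the other winners. Lying is therefore useless against truthful opponents, and lucrative once a few opponents are predictable.

Fix an integer $L\ge2$, and let $H=L^2$ and $B=H+2$. Let $w_1,\dots,w_H$ be probabilities proportional to $B^{-h}$. Let $n=\lceil L/w_H\rceil$ and $K=\lceil nLH/w_H\rceil$. For $z\in\mathbb Z_{H+1}^K$, let $|z|$ be the sum of its coordinates, read as integers in $\{0,\dots,H\}$. For $k\in[K]$ define

$$\varphi_k(z)=\mathbf 1[z_k\ne0]\cdot\max\Big\{0,\frac{H+1-|z|}{H}\Big\}\ \in[0,1].$$

With $e_k$ denoting the unit vectors, these functions have three properties.

- **P1** $\varphi_k(0)=0$ and $\varphi_k(e_k)=1$.
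- **P2** $\varphi_k(z+e_l)\ge\varphi_k(z)-1/H$ for all $l$. (If coordinate $l$ wraps around, then $\varphi_k(z)\le1/H$.)
- **P3** For each $z$, at most $H$ indices $k$ have $\varphi_k(z)>0$.

**Definition 5.4.** *Given sets $N_i\subseteq N\setminus\{i\}$, a type of bidder $i$ consists of three independent parts: a* level $h$, *drawn with probability $w_h$; a uniform* key $\kappa\in[K]$; *and a uniform* taste $\tau=(\tau_j)_{j\in N_i}$, *with $\tau_j\in\mathbb Z_{H+1}^K$.*

*Each bidder receives one item or nothing, and nothing has value zero. An item for $i$ has a* label $\hat\theta=(\hat h,\hat\kappa,\hat\tau)\in\Theta_i$ *and* tags $c\in[K]^{N_i}$. *Its value is*

$$\frac1{w_h}\Big(\mathbf 1[\theta_i=\hat\theta]+L\max_{j\in N_i}\varphi_{c_j}(\tau_j-\hat\tau_j)\Big),$$

*where an empty maximum is zero. An allocation is feasible if, whenever $i$ and $j\in N_i$ both receive items, the tag $c_j$ on the item of $i$ equals the key on the label of the item of $j$.*

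*The* complete instance *has $N_i=N\setminus\{i\}$. The* ordered instance *has $N_i=\{1,\dots,i-1\}$.*

Theorem 5.3 follows from the next two lemmas, with $\epsilon=17/L$. In terms of the number of bidders, both gaps are $\Omega(\sqrt{\log n/\log\log n})$.

**Lemma 5.5.** *Both instances have a BIC auction with revenue $nL^2$. In the ordered instance it is sequentially truthful.*

**Lemma 5.6.** *In both instances, $\Phi(q)\le17nL$ whenever $q_1\le\dots\le q_n$.*

## 6 Internal Regret

A deception is stable because a liar's report is correlated with the current behavior of the others, while a fixed deviation is not. Under internal regret a deviation may use the report that the player was about to send. We exploit this by offering her the benefit of her lie as a bet.

Let $(x,p)$ be a direct auction, and write $u_i(\theta_i;r)=v_i(\theta_i,x(r))-p_i(r)$. Call it *$\gamma$-strictly BIC* if, against truthful opponents, every type loses at least $\gamma$ from every other report, including $\bot$.

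**Definition 6.1.** *In the* betting extension *of $(x,p)$, bidder $i$ sends a pair $(r_i,b_i)\in\Theta_i\times(\Theta_i\cup\{\bot\})$, or abstains by sending $(\bot,\bot)$. The auction $(x,p)$ is run on $r$. If $b_i\ne r_i$, then bidder $i$ pays a fee $\gamma/2$ and places the bet*

$$\Delta_i(z_{-i})=u_i(r_i;b_i,z_{-i})-u_i(r_i;r_i,z_{-i}).$$

*For $0\le j\le n$, let $\Delta_i^j$ be the expectation of $\Delta_i$ when $z_k=r_k$ for $k\le j$ and $z_k\sim\pi_k$ for $k>j$. Each $j\ne i$ pays $\Delta_i^j-\Delta_i^{j-1}$ to $i$. The seller refunds to $j$ the amount that this transfer would have been with $r_j=\bot$.*

The refund makes abstention free. For a direct mechanism, omit $\bot$ and the refunds. Splitting a transfer into martingale increments is an idea from [9]. Zero-sum adjustments that a truthful player can neutralize also drive [21].

**Theorem 6.2.** *If $(x,p)$ is $\gamma$-strictly BIC, then every sequence of play in its betting extension satisfies*

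$$\sum_{t\le T}\sum_{i\in N}\Pr\big[s_i^t(\theta_i)\ne(\theta_i,\theta_i)\big]\ \le\ \frac2\gamma\sum_{i\in N}\mathcal R_i^{\rm int}(T).$$

Suppose that each type runs the algorithm of [4]. Then the right-hand side is $\sqrt T$ times a polynomial in $n$, $\max_i|\Theta_i|$, $1/\gamma$ and the range of the utilities.

**Corollary 6.3.** *Under no-internal regret, the learnable rules are exactly the rules of BIC mechanisms, and $\mathrm{Rev}_{\rm int}=\mathrm{Rev}_{\rm BIC}$.*

The qualitative statement about rules is close to [1], where the number of reports grows with the accuracy. Theorem 6.2 uses two reports and gives an error linear in the regret.

## References

[1] D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: incomplete information. Mimeo, 1992.

[2] S. Banerjee, Y.-C. Chen, and Y. Sun. Correlated equilibrium implementation: Navigating toward social optima with learning dynamics. arXiv:2506.03528, 2025.

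[3] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[4] A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8:1307–1324, 2007.

[5] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. Selling to a no-regret buyer. In *EC*, 2018.

[6] B. Brooks and S. Du. Dual reductions and the first-order approach for informationally robust mechanism design. Working paper, 2024.

[7] Y. Cai, C. Daskalakis, and S. M. Weinberg. Optimal multi-dimensional mechanism design: Reducing revenue to welfare maximization. In *FOCS*, 2012.

[8] M. Camara, J. Hartline, and A. Johnsen. Mechanisms for a no-regret agent: Beyond the common prior. In *FOCS*, 2020.

[9] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper, 2023.

[10] E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

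[11] K. Fujii. Bayes correlated equilibria, no-regret dynamics in Bayesian games, and the price of anarchy. arXiv:2304.05005, 2023.

[12] S. Hart and A. Mas-Colell. Markets, correlation, and regret-matching. *Games and Economic Behavior*, 93:42–58, 2015.

[13] J. Hartline, V. Syrgkanis, and É. Tardos. No-regret learning in Bayesian games. In *NIPS*, 2015.

[14] M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75:241–257, 2007.

[15] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6:58–73, 1981.

[16] R. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21:183–202, 1997.

[17] U. Nadav and T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In *WINE*, 2010.

[18] D. Rahman. Detecting profitable deviations. Working paper, 2010.

[19] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16:191–200, 1987.

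[20] F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.

[21] M. Whitmeyer. Principal revelations of the revelation principle. arXiv:2611.30612, 2026.

[22] A. C.-C. Yao. Dominant-strategy versus Bayesian multi-item auctions: Maximum revenue determination and comparison. In *EC*, 2017.

[23] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

## A Proofs from Section 2

*Proof of Lemma 2.2.* Let $y$ be a Nash equilibrium. The function $F(s)=\sum_i\lambda_i[U_i(y_i,s_{-i})-U_i(s)]$ is convex, and $F(y)=0$. Its gradient in $s_i$ at $y$ is $-\lambda_i\nabla_{s_i}U_i(y)$. The first-order conditions of the equilibrium therefore say that $y$ minimizes $F$. $\square$

*Proof of Lemma 2.3.* Let $\tilde v_i(\theta_i)\in\mathbb R^A$ be $v_i(\theta_i,\cdot)$ minus its average over $A$, and let $\tilde v_i(\bot)=0$. Let $x^0(r)$ be the uniform lottery plus $c\sum_j\tilde v_j(r_j)$. This is a lottery for small $c>0$. Let $p_i^0(r)=\frac c2\|\tilde v_i(r_i)\|_2^2-\mathbf 1[r_i\ne\bot]$. Reporting $r_i\ne\theta_i$ then loses

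$$\tfrac c2\|\tilde v_i(\theta_i)-\tilde v_i(r_i)\|_2^2+\mathbf 1[r_i=\bot]>0.\qquad\square$$

## B Proofs from Section 4

We first state a form of Blackwell's approachability argument [3]. Regret is recorded in *accounts* $k$, either one for each player or one for each type of each player. In the second case, $U_k$ is the contribution of that type to $U_i$, and a strategy of the account is the lottery over messages used by that type.

**Lemma B.1.** *Fix an adaptive mechanism and a uniformly bounded score $\omega$, continuous in the announced mechanism and in $s$. Suppose that for every mechanism that may be announced, all weights $\lambda_k>0$ and every profile $y$, some profile $s$ satisfies*

$$\omega(s)+\sum_k\lambda_k\big[U_k(y_k,s_{-k})-U_k(s)\big]\le V. \tag{B.1}$$

*Then there is a dynamics in which every account has external regret $O(\sqrt T)$ and the total score is at most $VT+O(\sqrt T)$.*

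*Proof.* Let $z(s)$ have one coordinate $\omega(s)-V$, and a coordinate $U_k(a,s_{-k})-U_k(s)$ for each account $k$ and each pure strategy $a$ of $k$. Given a positive vector $\alpha$, set $\lambda_k=\sum_a\alpha_{k,a}/\alpha_0$, and let $y_k$ play $a$ with probability proportional to $\alpha_{k,a}$. Then (B.1) gives an $s$ with $\langle\alpha,z(s)\rangle\le0$. By compactness, such an $s$ exists for every $\alpha\ge0$.

Let $Z^t$ be the sum of the vectors $z$ over the first $t$ rounds. In round $t$, play such an $s$ for $\alpha=Z_+^{t-1}$, the positive part of $Z^{t-1}$. Then

$$\|Z^t_+\|_2^2\le\|Z_+^{t-1}+z(s^t)\|_2^2\le\|Z_+^{t-1}\|_2^2+O(1).$$

Hence every coordinate of $Z^T$ is at most $O(\sqrt T)$. $\square$

To verify (B.1) we take $s=y\circ\sigma$. That is, we work in the direct mechanism that plays $y_i(r_i)$ on behalf of a player who reports $r_i$, and plays $\bot$ if she reports $\bot$. In this mechanism $y$ becomes truth-telling. The step resembles dual reduction [6, 16].

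*Proof of Theorem 4.3.* Use one account for each type, and let $\omega$ be the probability that the outcome is $\theta$. Fix weights $\lambda_i(a)>0$ for $a\in\mathbb Z_3$, and a direct mechanism $(x,p)$. We verify (B.1) with $V=1-c_0$. If $\omega(\mathrm{id})\le1-c_0$, take $\sigma=\mathrm{id}$. Otherwise, each $x(r)$ equals $r$ with probability at least $1-9c_0$.

Let $\rho_i(a)=\min_b\lambda_i(b)/\lambda_i(a)$, and choose $a_i^*$ with $\rho_i(a_i^*)=1$. Define three $3\times3$ matrices with zero row sums.

- The matrix $F^0$ has off-diagonal entries $1/4$.
- The matrix $T_i$ has entries $\chi(b)/8$ in row $a_i^*$, and zeros elsewhere.
- The matrix $C_i$ is $\alpha\beta^\top/8$. Here $\alpha$ is a unit vector orthogonal to $\mathbf 1$ and $\rho_i$, and $\beta=X^\top\alpha/\sqrt3$, where $X(a,b)=\chi(a-b)$.

Since $X\mathbf 1=0$ and $XX^\top=3I-\mathbf 1\mathbf 1^\top$, the vector $\beta$ is a unit vector orthogonal to $\mathbf 1$.

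Draw independent uniform signs $\xi_1,\xi_2$, and let $F_i=F^0+\xi_iT_i+\xi_jC_i$. Its off-diagonal entries lie in $[0,1/2]$. Let type $a$ of player $i$ report $b$ with probability $\mathbf 1[a=b]+\rho_i(a)F_i(a,b)$. Since $\rho_i^\top C_i=0$, her report has distribution $\nu_i=\nu_i^0+\xi_i\chi/24$, where $\nu_i^0$ does not depend on the signs.

Let $u_i(a;b,\nu)$ be the utility of type $a$ from report $b$ against the report distribution $\nu$, extended linearly in $\nu$. The accounts of player $i$ contribute to (B.1) a positive constant times $-\sum_{a,b}F_i(a,b)u_i(a;b,\nu_j)$. Averaging over the signs,

$$\mathbb E\sum_{a,b}F_i(a,b)u_i(a;b,\nu_j)=\sum_{a,b}F^0(a,b)u_i(a;b,\nu_j^0)+\sum_{a,b}C_i(a,b)u_i(a;b,\chi/24).$$

The payments cancel, because $F^0$ and $C_i$ have zero column sums. Suppose that $x=f$. The first sum is then $-3\eta/2$, since $F^0$ is symmetric and $X$ is antisymmetric. The second sum is $(\sqrt3/8)(1/12)$. The total is $\sqrt3/96-3/200>0$. For the actual $x$ the total changes by at most an absolute constant times $c_0$, so it stays positive when $c_0$ is small.

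Type $a_1^*$ lies with average probability $1/2$. Hence the average of $\omega$ is at most $5/6+9c_0$, which is at most $1-c_0$ for small $c_0$. Some choice of signs therefore satisfies (B.1), and Lemma B.1 applies. $\square$

## C Proofs from Section 5

### C.1 The revenue formula

*Proof of Theorem 5.1.* Let $\lambda_i=q_i/(1-q_i)$, and let $E_i^q$ average the $i$-th argument over the $i$-th marginal of $\pi^q$. In a direct auction $E_i^qp_i=q_iE_ip_i$. So (2.1) gives

$$W(\sigma)+\sum_i\lambda_iD_i(\sigma)=\sum_i\lambda_id_i^x(\sigma)+\mathbb E_{P_\sigma}\psi,\qquad\text{where }\ \psi=\sum_i\frac{p_i-E_i^qp_i}{1-q_i}. \tag{C.1}$$

The function $\psi$ has mean zero under $\pi^q$.

For the upper bound, fix any positive weights and any direct auction, and let $q_i=\lambda_i/(1+\lambda_i)$. Average (C.1) over a minimizing $\mu\in\mathcal D(q)$. The result is at most $\Phi(q)$. Thus some $\sigma$ satisfies (B.1) with score $W$ and $V=\sup_q\Phi(q)$. Lemma B.1 gives $\mathrm{Rev}_{\rm ext}\le\sup_q\Phi(q)$.

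For the lower bound, fix $q$ and a maximizing $x$. The minimum over $\mathcal D(q)$ is a linear program with constraints $\mu\ge0$ and $\sum_\sigma\mu(\sigma)P_\sigma=\pi^q$. It is feasible, since constant maps are allowed. By duality there is a function $\psi$, with mean zero under $\pi^q$, such that

$$\sum_i\lambda_id_i^x(\sigma)+\mathbb E_{P_\sigma}\psi\ge\Phi(q)\quad\text{for all }\sigma.$$

Let $\psi_i=(I-E_i^q)E_{i+1}^q\cdots E_n^q\psi$. Then $\sum_i\psi_i=\psi$ and $E_i^q\psi_i=0$. Set

$$p_i(r)=(1-q_i)\big(\psi_i(r)-\psi_i(\bot,r_{-i})\big).$$

These payments define an auction, and they produce this $\psi$ in (C.1). Hence $W+\sum_i\lambda_iD_i\ge\Phi(q)$ everywhere. Summing over time completes the proof. $\square$

*Proof of Lemma 5.2.* Mix a sequentially truthful auction with the auction of Lemma 2.3, giving the latter a small weight $\delta$. Let $\ell_i=\Pr[r_i\ne\theta_i]$. There is a $\gamma>0$ such that $D_i\ge\gamma\ell_i$ whenever the players before $i$ are truthful. Utilities are bounded, so in general $D_i\ge\gamma\ell_i-\Lambda\sum_{j<i}\ell_j$ for some constant $\Lambda$.

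Choose weights from the last player to the first by $\gamma\lambda_j=1+\Lambda\sum_{i>j}\lambda_i$. Then $\sum_i\lambda_iD_i\ge\sum_i\ell_i$. As in (3.3), the frequency of lies vanishes. Letting $\delta\to0$ proves the first claim, and with it $\mathrm{Rev}_{\rm DSIC}\le\mathrm{Rev}_{\rm ext}$.

The middle inequality holds because $\mathcal R_i\le\mathcal R_i^{\rm int}$. Finally, the equilibrium dynamics has no internal regret. By the revelation principle, its revenue in each round is at most $\mathrm{Rev}_{\rm BIC}$. $\square$

### C.2 Analysis of the two instances

Different types have different preferences, as the model requires. Indeed, let $\theta_i'\ne\theta_i$. By P3 and $K>H$, some item labeled $\theta_i$ is worthless to $\theta_i'$.

*Proof of Lemma 5.5.* Give every participant an item labeled with her report. Let its tags be the keys reported by the bidders in $N_i$, with an arbitrary tag for an abstainer. Charge $1/w_h$ for a report of level $h$. A truthful bidder has utility zero, as does an abstainer, and the revenue is $nH=nL^2$.

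Suppose that the bidders in $N_i$ are truthful. Then each tag is uniform. By P3, a false report has expected value at most $nLH/(Kw_H)\le1$, while its price is at least $1$. $\square$

*Proof of Lemma 5.6.* Fix an allocation $x$, and let $\lambda_i=q_i/(1-q_i)$. We construct $\mu\in\mathcal D(q)$ with $\sum_i\lambda_i\mathbb E_\mu d_i^x\le17nL$.

**Step I:** *The deception.*

The bidders share a uniform $\zeta\in[0,1]$, bits $b_j$ with mean $1/H$, and uniform keys $\kappa_j^*$, all independent. These determine three roles.

- If $\zeta\le q_i$, bidder $i$ is *idle*. She reports her true key and taste.
- If $\zeta>q_i$ and $b_i=1$, she is a *beacon*. She reports her true taste and the key $\kappa_i^*$.
- If $\zeta>q_i$ and $b_i=0$, she is a *shifter*. She reports her true key, and subtracts $e_{\kappa_j^*}$ from $\tau_j$ for every $j<i$ with $b_j=1$. Each such $j$ is a beacon, because $q_j\le q_i<\zeta$.

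Levels are reported using independent coins, and level $0$ stands for $\bot$. If $q_i<2/B$, bidder $i$ reports her true level with probability $q_i$ and level $0$ otherwise. If $q_i\ge2/B$, she lowers level $h$ by one with probability

$$m_h=(1-q_i)\beta_h,\qquad\text{where }\ \beta_h=\sum_{k\ge h}w_k/w_h,$$

and otherwise keeps it. The numbers $\beta_h$ decrease in $h$ and lie in $[1,B/(B-1)]$. Hence $\beta_h\le2$ and $1-m_h\ge(q_iB-1)/(B-1)\ge q_i/2$. Level $h\ge1$ is reported with probability $w_h(1-m_h)+w_{h+1}m_{h+1}=q_iw_h$, where the second term is absent for $h=H$.

Condition on $\zeta$, the bits, and all true and reported levels. The reported keys and tastes are then independent and uniform, because a shift of a uniform taste is uniform whatever the shared keys are. Thus $r\sim\pi^q$, independently of $(\zeta,b)$, and $\mu\in\mathcal D(q)$.

**Step II:** *The contribution of one bidder.*

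Call a bidder *served* if she receives an item labeled with her report. Fix $i$, and write $q=q_i$ in this step. Draw $r\sim\pi^q$, an outcome from $x(r)$, and independent bits $b_j$. Conditional on $i$ reporting level $h$, define three numbers.

- $S_h$ is the probability that $i$ is served.
- $J_h$ is the probability that $i$ is served and some served $j<i$ has $b_j=1$.
- $Y_h$ is the expectation of the maximum in Definition 5.4, evaluated at the *reported* taste of $i$. The maximum counts as zero if she gets nothing. Also let $Y_0=0$.

We claim that

$$\lambda_i\,\mathbb E_\mu d_i^x\ \le\ 14L+3q\sum_h(S_h-J_h). \tag{C.2}$$

The value of $i$ from truth-telling is $\sum_h(S_h+LY_h)\le H(L+1)$. The quantity $\mathbb E_\mu d_i^x$ is the expected shortfall of her actual value from this number. If $q<2/B$, then $\lambda_i<2/H$, and (C.2) follows because values are nonnegative.

Assume that $q\ge2/B$. Summation by parts, with $\beta_{H+1}=0$, gives

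$$\sum_hm_h(Y_h-Y_{h-1})=(1-q)\sum_h(\beta_h-\beta_{h+1})Y_h\le2(1-q). \tag{C.3}$$

We bound the shortfall in each role.

She is a beacon with probability $(1-q)/H$. The shortfall is then at most $H(L+1)$.

She is idle with probability $q$. Her value is then at least $\sum_h[(1-m_h)(S_h+LY_h)+m_hLY_{h-1}]$. By (C.3), the shortfall is at most $2(1-q)(\sum_hS_h+L)$.

She is a shifter with a probability between $(1-q)/2$ and $1-q$. By P2, the maximum at her true taste is at least the maximum at her reported taste, minus $1/H$. Suppose that she is served together with some $j<i$ who has $b_j=1$. Feasibility forces $c_j=\kappa_j^*$. By P1, the maximum is then $1$ at her true taste and $0$ at her reported taste. Her value is therefore at least

$$L\sum_h\Big[(1-m_h)(Y_h+J_h)+m_hY_{h-1}-\frac1H\Big].$$

By (C.3), the shortfall is at most $\sum_hS_h+2(1-q)L+L-\frac{Lq}2\sum_hJ_h$.

Combining the three roles and multiplying by $\lambda_i=q/(1-q)$, we get

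$$\lambda_i\,\mathbb E_\mu d_i^x\ \le\ q(4L+1)+\sum_h\Big(3qS_h-\frac{Lq^2}4J_h\Big).$$

Since $3q-Lq^2/4\le9/L$, $J_h\le1$ and $H=L^2$, this proves (C.2).

**Step III:** *Summing over the bidders.*

For bidder $i$, the number $q_iw_h(S_h-J_h)$ is the probability that she reports level $h$, is served, and has no served predecessor $j$ with $b_j=1$. The bits are independent of the set of served bidders. So the expected number of served bidders with no such predecessor is at most $\sum_{k\ge0}(1-1/H)^k=H$. Since $w_h\ge w_H$, summing (C.2) gives

$$\sum_i\lambda_i\,\mathbb E_\mu d_i^x\le14nL+3H/w_H\le17nL.\qquad\square$$

*Proof of Theorem 5.3.* The complete instance is symmetric in the bidders, so Lemma 5.6 applies to every $q$ after renumbering. By Theorem 5.1, $\mathrm{Rev}_{\rm ext}\le17nL$. By Lemma 5.5, $\mathrm{Rev}_{\rm BIC}\ge nL^2$.

In the ordered instance, Lemmas 5.2 and 5.5 give $\mathrm{Rev}_{\rm ext}\ge nL^2$. Take any DSIC auction, and let all the $q_i$ be equal. Since $D_i\ge0$, averaging (C.1) over a minimizing $\mu$ gives $\mathbb E_{\pi^q}\sum_ip_i\le\Phi(q)\le17nL$. Letting $q_i\to1$ shows that $\mathrm{Rev}_{\rm DSIC}\le17nL$.

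In both instances, offering one fixed item to one bidder at price $1$ is DSIC and has positive revenue. Take $L\ge17/\epsilon$. $\square$

## D Proofs from Section 6

*Proof of Theorem 6.2.* Fix a round. Consider the replacement rule under which type $\theta_i$ sends $(\theta_i,r_i)$ instead of $(r_i,b_i)$. Her refunds do not depend on her message, so we may ignore them.

After the replacement, her report has distribution $\pi_i$ and is independent of the other messages. Each transfer that she pays on another bidder's bet therefore has mean zero. Her own bet pays the telescoping sum $\Delta_i(r_{-i})-\Delta_i^0$. Her utility from the auction and this bet together is

$$u_i(\theta_i;\theta_i,r_{-i})+\Delta_i(r_{-i})-\Delta_i^0=u_i(\theta_i;r)-\Delta_i^0.$$

Here $-\Delta_i^0\ge\gamma$ if $r_i\ne\theta_i$, and there is no bet if $r_i=\theta_i$.

Let $I_i$ be her expected net income from all bet transfers before the replacement. Including the fees, the replacement gains at least

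$$\gamma\Pr[r_i\ne\theta_i]-\tfrac\gamma2\Pr[r_i\ne\theta_i]+\tfrac\gamma2\Pr[b_i\ne r_i]-I_i\ \ge\ \tfrac\gamma2\Pr[(r_i,b_i)\ne(\theta_i,\theta_i)]-I_i.$$

The transfers are between bidders, so $\sum_iI_i=0$. Summing over bidders and rounds proves the theorem. $\square$

*Proof of Corollary 6.3.* Mixing a BIC mechanism or auction with a small amount of $(x^0,p^0)$ makes it strictly BIC. By Theorem 6.2, every no-internal regret dynamics in the betting extension approaches its truthful allocation and revenue. Hence every BIC rule is learnable under no-internal regret. Together with Lemma 5.2, this also gives $\mathrm{Rev}_{\rm int}=\mathrm{Rev}_{\rm BIC}$.

Conversely, the equilibrium dynamics has no internal regret and produces the rule of a BIC mechanism in every round. The set of these rules is the projection of a polyhedron, so it is closed and convex. It therefore contains every rule that is learnable under no-internal regret. $\square$
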